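\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calR}{\mathcal{R}}

\begin{document}
\title{Exact Shapley Values without the Dependency Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a cooperative game with dependency degree $d$, the marginal contributions of each player are affected by at most $d$ others. Igarashi, Izsak, and Elkind (2018) showed that the Shapley and Banzhaf values are fixed-parameter tractable in $d$: given the dependency graph, their method makes $O(2^d)$ value queries per player. We ask how far this cost can be reduced when the exact values of all $n>d$ players are required and the graph is not given. We prove that every deterministic algorithm needs $\Omega(1.168^d\,n)$ queries, even for monotone games. The base $2$, however, can be improved: if only queries are counted, a deterministic algorithm can manage with $O(1.89^d\,n\log n)+2^{O(d\log d)}$ of them, although constructing the graph deterministically takes $\Omega(2^dn/d)$. Finally, we show that the lower bound is specific to deterministic algorithms: $O(d^3n\log n)+2^{O(d)}$ queries suffice for a randomized algorithm that outputs the exact values with probability at least $1-1/n$.
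\end{abstract}

\section{Introduction}
A {\em cooperative game} $(N,v)$ consists of a set $N$ of $n$ players and a function $v:2^N\to\bbR$ that specifies what each group of players can earn. The Shapley value and the Banzhaf value measure the importance of a player by averaging her marginal contributions. In many applications $v$ is a black box, and one evaluation means solving an optimization problem or running a large model. The number of evaluations, or {\em value queries}, is then the main cost of computing these values. For general games it is exponential in $n$.

Igarashi, Izsak, and Elkind (2018) showed that the {\em dependency degree} of Feige and Izsak (2013) offers a way out. If each player depends on at most $d$ others, then her value is an average over the subsets of her neighborhood in the {\em dependency graph}. Given this graph, one obtains the values of all players from $O(2^dn)$ queries.

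Each of the two factors is needed on its own. Additive games require $n$ queries, and a single group of $d+1$ interacting players requires $2^{d+1}-1$. It does not follow that the factors must be multiplied. A query to a large coalition involves many neighborhoods at once, and we want only $n$ numbers, not a description of the game. The exponential cost could conceivably be paid once and shared by all players.

In this work, we study whether such sharing is possible for an algorithm that receives only the oracle and the bound $d$.

\smallskip
\noindent{\bf Our contribution.\ }
Our main result is that deterministic algorithms must pay an exponential cost per player. For all $n>d$, computing the exact Shapley values, or the exact Banzhaf values, of all players takes $\Omega(1.168^d\,n)$ queries, even if the game is monotone. In particular, no deterministic algorithm achieves $\mathrm{poly}(d)\,n+f(d)$ queries, whatever the function $f$.

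We then show that the base $2$ is not the right one. We give a deterministic algorithm that makes $O(1.89^d\,n\log n)+2^{O(d\log d)}$ queries; this bound concerns queries only, not running time. The algorithm never learns the interactions of intermediate order, which are the most numerous. By comparison, constructing the dependency graph deterministically takes $\Omega(2^dn/d)$ queries. For $n=2^{d^2}$, say, the values are thus cheaper than the graph by a factor exponential in $d$.

Finally, we show that a randomized algorithm with a small probability of error can share the exponential cost completely. So can a deterministic algorithm that is given the graph. Neither assumption of our lower bound can therefore be dropped. Table~\ref{tab} lists the bounds.

\smallskip
\noindent{\bf Related work.\ }
Igarashi, Izsak, and Elkind (2018) prove an exponential query lower bound for constructing the dependency graph, using games whose dependency degree is close to $n$. We are not aware of an earlier lower bound for our problem beyond the bound $\Omega(n+2^d)$ described above.

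The closest line of work restricts the {\em order} of the interactions, but not the number of partners of a player. Hu and Wang (2023) express the Shapley value of a game of bounded order through very small and very large coalitions; our Lemma~\ref{lem:interp} builds on this idea. Uribarri and Matakos (2026) prove lower bounds by interaction order. For example, they show that about $n^2/2$ queries are needed for order three. Such bounds do not apply to games of fixed dependency degree, for which a nearly linear number of queries is enough.

Another approach is to reconstruct the game as a weighted hypergraph (Bshouty and Mazzawi 2010) or as a sparse M\"obius transform (Kang et al.\ 2024). We borrow from this area the idea of isolating a coefficient by hashing. However, any deterministic method that reconstructs the whole game is subject to the bound $\Omega(2^dn/d)$.

Our algorithms also use the multilinear extension of Owen (1972; 1975), and the method of finding relevant variables by a covering family and binary search (see Damaschke 2000). Lemma~\ref{lem:given} is an adaptation of the subset codes of Ishai et al.\ (2004). The phenomenon that many independent instances can share an exponential cost goes back to Uhlig (1974).

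\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Task & Algorithms & Number of value queries\\
\midrule
All values, graph not given & deterministic & $\Omega(1.168^d\,n)$ (Th.~\ref{thm:lower})\\
All values, graph not given & deterministic & $O(1.89^d\,n\log n)+2^{O(d\log d)}$ (Th.~\ref{thm:upper})\\
All values, graph not given & randomized & $O(d^3n\log n)+2^{O(d)}$ (Th.~\ref{thm:random})\\
\midrule
Constructing the graph & deterministic & $\Omega(2^dn/d)$ (Th.~\ref{thm:graph})\\
\bottomrule
\end{tabular}
\caption{Query bounds for games with $n>d$ players and dependency degree at most $d$. The first three rows concern exact computation and hold for both the Shapley value and the Banzhaf value.}
\label{tab}
\end{table}

\section{Preliminaries}
A game satisfies $v(\emptyset)=0$, but the definitions below apply to all functions $v:2^N\to\bbR$. We write $[s]=\{1,\dots,s\}$ and use $\sd$ for symmetric difference. A game is {\em monotone} if $v(S)\le v(T)$ whenever $S\subseteq T$.

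For $i\notin S$, let $v(i|S)=v(S\cup\{i\})-v(S)$. Player $i$ {\em depends on} player $j$ if $v(i|S\cup\{j\})\ne v(i|S)$ for some $S\subseteq N\setminus\{i,j\}$. This relation is symmetric and defines the {\em dependency graph} $G_v$. The maximum degree of $G_v$ is the {\em dependency degree}, and $D(i)$ is the set of neighbors of $i$. Removing non-neighbors one at a time shows that $v(i|S)=v(i|S\cap D(i))$.

The {\em dividend} of a coalition $T$ is $m_T=\sum_{S\subseteq T}(-1)^{|T\setminus S|}v(S)$, so that $v(S)=\sum_{T\subseteq S}m_T$. If $T$ contains two non-adjacent players, the terms defining $m_T$ cancel in groups of four. Hence only cliques of $G_v$ have non-zero dividends.

Let $f_i(x)$ be the expectation of $v(i|S)$ when $S$ contains each player other than $i$ independently with probability $x$. Then
\begin{equation}\label{eq:owen}
f_i(x)=\sum_{T\ni i}m_T\,x^{|T|-1}=\sum_{A\subseteq D(i)}x^{|A|}(1-x)^{|D(i)|-|A|}\,v(i|A).
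\end{equation}
By the formulas of Owen (1972; 1975), the {\em Shapley value} and the {\em Banzhaf value} of $i$ are
\[
\phi_i(v)=\int_0^1f_i(x)\,dx\qquad\text{and}\qquad\beta_i(v)=f_i(1/2).
\]
We let $\psi$ stand for either $\phi$ or $\beta$, and write $\psi(v)=(\psi_i(v))_{i\in N}$. In both cases $\psi_i(v)$ is a linear combination of all the marginal contributions $v(i|S)$ with strictly positive weights.

We will use the following elementary estimates, valid for $M\ge 3r$:
\begin{equation}\label{eq:binom}
\sum_{j\le r}\binom Mj\le2\binom Mr,\qquad\binom Mr\le\frac32\binom{M-1}r.
\end{equation}

\noindent{\bf Computational setting.\ }
An algorithm receives integers $n>d\ge2$ and an oracle that returns the exact value $v(S)$ of any coalition. It is promised that the dependency degree is at most $d$, and it may choose its queries adaptively. To {\em compute $\psi$} is to output the whole vector $\psi(v)$ exactly. We count queries in the worst case and do not restrict other computation. The graph is not part of the input unless we say so. All constants in asymptotic notation are independent of $n$ and $d$.

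\section{A Lower Bound for the Shapley and Banzhaf Values}
We begin by turning an algorithm into a linear-algebraic object. Call a family of coalitions $Q$ with $\emptyset\in Q$ {\em determining} if $\psi(g)=0$ for every function $g$ of dependency degree at most $d$ that vanishes on $Q$.

\begin{lemma}\label{lem:adv}
If a deterministic algorithm computes $\psi$ for all monotone games of dependency degree at most $d$ using at most $t$ queries, then there is a determining family of size at most $t+1$. Every determining family has size at least $n+1$.
\end{lemma}
\begin{proof}
Let $Q$ consist of $\emptyset$ and the coalitions queried on the game $v_0(S)=|S|$. Suppose that $g$ has dependency degree at most $d$ and vanishes on $Q$. For small $\varepsilon>0$, the game $v_0+\varepsilon g$ is monotone and has the same dependency graph as $g$. The algorithm receives the same answers on this game as on $v_0$, so $\psi(g)=0$.

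For the second claim, the functions $g(S)=a_0+\sum_{i\in S}a_i$ form a space of dimension $n+1$ and satisfy $\psi_i(g)=a_i$. Only the zero function among them can vanish on a determining family.
\end{proof}

Fix a determining family $Q$ and let $q=|Q|$. We denote the restriction of a function $g$ to $Q$ by $\bar g\in\bbR^Q$. For $K\subseteq N$, let $V_K$ be the space of functions whose value at $S$ is determined by $S\cap K$, and let $U_K=\{\bar g\mid g\in V_K\}$. If the sets $K_1,K_2,\dots$ are disjoint and have at most $d+1$ players each, then all functions in $\sum_jV_{K_j}$ have dependency degree at most $d$.

\begin{lemma}\label{lem:greedy}
Let $X\subseteq N$, let $s$ be a positive integer, and let $\mu>0$. There are at most $\mu$ pairwise disjoint $s$-subsets $K_j$ of $X$ with the following property. If $W=\sum_jU_{K_j}$, then every $s$-subset $K$ of $X\setminus\bigcup_jK_j$ satisfies
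\[
\dim(U_K+W)-\dim W\le q/\mu.
\]
\end{lemma}
\begin{proof}
Start with no sets, and add a set that violates the inequality as long as there is one. Each addition raises $\dim W$ by more than $q/\mu$, and $\dim W\le q$.
\end{proof}

Counting dimensions shows that many games vanish on a small family $Q$. This is not enough, because all of these games may have $\psi=0$. To change the values of a game that vanishes on $Q$, one can multiply it by a function of a few players $H$. The product still vanishes on $Q$, but the players in $H$ may now depend on everybody. Our proof uses Lemma~\ref{lem:greedy} to confine such products to a space of small dimension, modulo games of low degree. That space is too small to interfere with the values of most players.

\begin{theorem}\label{thm:lower}
Let $n>d\ge4$ and $h=\lfloor(d+1)/5\rfloor$. Consider a deterministic algorithm that is not given the dependency graph and computes the exact Shapley values, or the exact Banzhaf values, of all players in every monotone game of dependency degree at most $d$. In the worst case, it makes at least
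\[
\frac{n}{40h}\sqrt{2^{-h-1}\binom{4h}{h}}=\Omega(1.168^d\,n)
\]
queries.
\end{theorem}
\begin{proof}
Let $Q$ be the determining family given by Lemma~\ref{lem:adv}. The number of queries is at least $q-1\ge q/2$. Set
\[
\mu=\frac n{20h},\qquad\rho=\frac q\mu .
\]
Since $q>n$, we have $\rho\ge20$. We will show that
\begin{equation}\label{eq:goal}
\rho^2\ge2^{-h-1}\binom{4h}h .
\end{equation}
As $q=\rho\mu$, this gives the explicit bound. The asymptotic form follows from $\binom{4h}h\ge(256/27)^h/(4h+1)$ and $(128/27)^{1/10}>1.168$.

\smallskip
{\em Step 1: two families of blocks.}
Apply Lemma~\ref{lem:greedy} to $N$ with size $5h$ and parameter $\mu$. Denote the resulting sets by $A_j$, and let $W=\sum_jU_{A_j}$. Apply the lemma again to the remaining players with size $4h$ and parameter $\mu/\rho$. Denote the resulting sets by $B_j$, and let $W'=\sum_jU_{B_j}$. Let $N'$ be the set of players that belong to no $A_j$ and no $B_j$. Then
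\[
|N'|\ge n-n/4-n/100\ge14h\mu .
\]
If $\mu<1$, both families are empty and $N'=N$. Thus $|N'|\ge5h$ in all cases.

The choice of the sets $B_j$ ensures that
\begin{equation}\label{eq:local}
\dim(U_K+W')-\dim W'\le\rho^2\quad\text{for every $4h$-set $K\subseteq N'$.}
\end{equation}
For an $h$-set $H\subseteq N'$, define
\[
W_H=W+\sum_jU_{H\cup B_j}.
\]
Each set $H\cup B_j$ has $5h$ players and avoids the first family, so it adds at most $\rho$ dimensions to $W$. There are at most $\mu/\rho$ such sets. Therefore
\begin{equation}\label{eq:cost}
\dim W_H-\dim W\le\mu .
\end{equation}

\smallskip
{\em Step 2: most groups of players are unaffected by $W_H$.}
Call a $3h$-set $P\subseteq N'\setminus H$ {\em bad for $H$} if some $g\in V_P$ satisfies $\bar g\in W_H$ and $\psi(g)\ne0$. Otherwise, call it {\em good for $H$}.

We claim that there cannot be more than $\mu$ pairwise disjoint bad sets. Suppose that $P_1,\dots,P_t$ are disjoint and bad, with $t>\mu$, and let $g_1,\dots,g_t$ witness this. By~\eqref{eq:cost}, the vectors $\bar g_s$ are linearly dependent modulo $W$. Hence there are numbers $c_s$, not all zero, and a function $w\in\sum_jV_{A_j}$ such that
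\[
g=\sum_{s\in[t]}c_sg_s-w
\]
vanishes on $Q$. The sets $P_s$ and $A_j$ are pairwise disjoint and have at most $5h\le d+1$ players, so $g$ has dependency degree at most $d$. For $i\in P_s$ we have $\psi_i(g)=c_s\psi_i(g_s)$. Thus $\psi(g)\ne0$, although $Q$ is determining. This proves the claim.

If $\mu<1$, the claim says that no set is bad. If $\mu\ge1$, then $N'\setminus H$ has room for $\lfloor13\mu/3\rfloor\ge2\mu$ disjoint $3h$-sets. In a uniformly random sequence of that many disjoint sets, each set is uniformly distributed and at most half of the sets are bad. In either case, at least half of the $3h$-subsets of $N'\setminus H$ are good for $H$.

By averaging, we can now fix a $4h$-set $K\subseteq N'$ such that $K\setminus H$ is good for $H$ for at least half of the $h$-subsets $H$ of $K$. Let $\calH$ be the family of these subsets.

\smallskip
{\em Step 3: a functional for each $H\in\calH$.}
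For $Y\subseteq X\subseteq N$, let $e_{X,Y}\in V_X$ be the function that equals $1$ if $S\cap X=Y$ and $0$ otherwise.

Take $H\in\calH$, put $P=K\setminus H$, and fix a player $i\in P$. Since $P$ is good, the rule $\bar g+y\mapsto\psi_i(g)$, for $g\in V_P$ and $y\in W_H$, is a well-defined linear functional on $U_P+W_H$. Extend it to a linear functional $\lambda_H$ on $\bbR^Q$. By construction, $\lambda_H$ vanishes on $W_H$.

For every $Y\subseteq P$, the marginal contributions of $i$ in $e_{P,Y}$ are not all zero, and the non-zero ones have the same sign. Consequently,
\[
\sum_{X\subseteq H}\lambda_H(\bar e_{K,X\cup Y})=\lambda_H(\bar e_{P,Y})=\psi_i(e_{P,Y})\ne0 .
\]
It follows that $\lambda_H(\bar e_{K,Z})\ne0$ for at least a $2^{-h}$ fraction of the sets $Z\subseteq K$.

If $Z$ is a uniformly random subset of $K$, then so is $Z\sd H$. By averaging again, we can fix $Z\subseteq K$ and a family $\calH'\subseteq\calH$ with $|\calH'|\ge2^{-h-1}\binom{4h}h$ such that the vectors $y_H=\bar e_{K,Z\sd H}\in U_K$ satisfy
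\[
\lambda_H(y_H)\ne0\quad\text{for all }H\in\calH'.
\]

\smallskip
{\em Step 4: the vectors $y_H$ are independent modulo $W'$.}
For $H\in\calH'$, define
\[
\lambda'_H(y)=\lambda_H(\bar e_{H,H\setminus Z}\cdot y),
\]
where the product is taken coordinate by coordinate in $\bbR^Q$. If $y\in U_{B_j}$, this product lies in $U_{H\cup B_j}\subseteq W_H$. Hence $\lambda'_H$ vanishes on $W'$.

Now let $H,H'\in\calH'$. The product $\bar e_{H,H\setminus Z}\cdot y_{H'}$ equals $y_{H'}$ if $(Z\sd H')\cap H=H\setminus Z$, and it is zero otherwise. This condition says that $H\subseteq H'$, and both sets have size $h$. Thus $\lambda'_H(y_{H'})\ne0$ if and only if $H=H'$.

We conclude that the vectors $y_H$, $H\in\calH'$, are linearly independent modulo $W'$. By~\eqref{eq:local}, $|\calH'|\le\rho^2$, which proves~\eqref{eq:goal}.
\end{proof}

For $d<4$, the bound $\Omega(1.168^d\,n)$ already follows from Lemma~\ref{lem:adv}. Note that the proof uses only games that split into independent groups of at most $d+1$ players. It also uses nothing about $\psi$ except that $\psi_i$ combines all marginal contributions of $i$ linearly, with positive weights.

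\section{Computing the Values with Fewer Queries}
In view of Theorem~\ref{thm:lower}, one might expect $2^d$ to be the true cost per player. In this section, we lower the base to
\[
\gamma=3/2^{2/3}<1.89,
\]
at the price of a factor $\log n$ and an additive term that depends only on $d$. The constant $\gamma$ enters through two inequalities, the second of which follows from the first:
\begin{equation}\label{eq:gamma}
(1/3)^j(2/3)^{d-j}\ge\gamma^{-d}\quad\text{and}\quad\binom dj\le\gamma^d\qquad\text{for }0\le j\le d/3 .
\end{equation}

Let $a=\lfloor d/3\rfloor$, and let $v^*(S)=v(N)-v(N\setminus S)$ be the {\em dual} of $v$. Since $v^*(i|S)=v(i|N\setminus(S\cup\{i\}))$, the two games have the same dependency graph, and the polynomial~\eqref{eq:owen} of $v^*$ is $f_i(1-x)$. We will recover $f_i$ from its behavior at $0$, its behavior at $1$, and its leading coefficients.

\begin{lemma}\label{lem:interp}
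The vector $\psi(v)$ is determined by the values of $v$ and $v^*$ on coalitions of size at most $a+1$, together with the dividends of $v$ on coalitions of size at least $2a+3$.
\end{lemma}
\begin{proof}
The values on coalitions of size at most $a+1$ determine the dividends of these coalitions. By~\eqref{eq:owen}, applied to $v$ and $v^*$, we obtain $f_i$ modulo $x^{a+1}$ and modulo $(1-x)^{a+1}$. The remaining data give the coefficients of $f_i$ of degree at least $2a+2$. The difference of two polynomials that fit all this information has degree at most $2a+1$ and is divisible by $x^{a+1}(1-x)^{a+1}$, so it is zero.
\end{proof}

\begin{example}
For $d=2$ we have $a=0$, and the lemma yields
\[
\phi_i(v)=\frac{v(\{i\})+v(i|N\setminus\{i\})}2-\frac16\sum_{T\ni i,\ |T|=3}m_T .
\]
Thus we do not need to know the dividends of pairs.
\end{example}

We now collect the two kinds of data, starting with small coalitions.

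\begin{lemma}\label{lem:small}
The values of $v$ on all coalitions of size at most $a+1$ can be computed deterministically with $O(d\gamma^dn\log n)$ queries.
\end{lemma}
\begin{proof}
We use a family $\calB$ of coalitions such that for every $d$-set $D$ and every $A\subseteq D$ with $|A|\le a$, some $B\in\calB$ satisfies $B\cap D=A$. There are at most $(2n)^d$ pairs $(D,A)$. By~\eqref{eq:gamma}, a coalition that includes each player with probability $1/3$ serves a given pair with probability at least $\gamma^{-d}$. A union bound therefore gives such a family with $|\calB|=O(d\gamma^d\log n)$.

Fix a player $i$, and evaluate $g(B)=v(i|B\setminus\{i\})$ for all $B\in\calB$. We maintain a set $D'\subseteq D(i)$, initially empty. Suppose that two coalitions $B,B'\in\calB$ agree on $D'$ and that $g(B)\ne g(B')$. Transform $B$ into $B'$ by changing the players of $B\sd B'$ one at a time. Binary search along this sequence finds, with $O(\log n)$ queries, a player whose change affects $g$. She belongs to $D(i)\setminus D'$, and we add her to $D'$. After at most $d$ searches, $g(B)$ is determined by $B\cap D'$ for all $B\in\calB$.

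Now let $A\subseteq N\setminus\{i\}$ with $|A|\le a$. Some $B\in\calB$ agrees with $A$ on $D(i)$, so $v(i|A)=g(B)$. Hence $v(i|A)=g(B')$ for every $B'\in\calB$ that agrees with $A$ on $D'$, and we know this number. Once this is done for all $i$, we obtain the required values by adding up marginal contributions.
\end{proof}

Next, we extract the dividends of the largest coalitions without paying for the smaller ones. Say that a game is {\em $r$-bounded} if there is a graph of maximum degree at most $d$ in which every coalition with a non-zero dividend is a clique of size at most $r$.

\begin{lemma}\label{lem:large}
Let $1\le r\le d+1$. The dividends of all coalitions of size $r$ in an $r$-bounded game can be computed deterministically, without the graph, with
\[
O(d^4\log n)\cdot\Bigl(n\tbinom d{r-1}+2^{O(d\log d)}\Bigr)
\]
queries.
\end{lemma}
\begin{proof}
Let $s=2n\binom d{r-1}$, and let $M$ be the least integer with $M\ge1536d^3$ and $\binom Mr\ge128s$. We will choose $L=\lceil44d^4\log_2n\rceil+2$ colorings $c:N\to[M]$. For each of them we query the coalitions $c^{-1}(X)$ with $X\subseteq[M]$ and $|X|\le r$. By~\eqref{eq:binom} and the minimality of $M$, the number of queries is as claimed.

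For any game $z$ with dividends $m_T(z)$ and any $r$-set $R\subseteq[M]$, inclusion--exclusion gives
\begin{equation}\label{eq:hash}
\sum_{X\subseteq R}(-1)^{r-|X|}z(c^{-1}(X))=\sum_{T:\,c(T)=R}m_T(z).
\end{equation}
Coalitions with fewer than $r$ players do not appear on the right. We will choose the colorings so that, for the games $z$ that matter, one of these sums has exactly one non-zero term.

\smallskip
{\em Configurations.}
Consider a set $U\subseteq N$ and two graphs $G,G'$ on $U$ of maximum degree at most $d$. Let $\calC$ be the family of $r$-sets that are cliques in $G$ or in $G'$; note that $|\calC|\le s$. Two members of $\calC$ are {\em separated} if they are disjoint and no edge of $G\cup G'$ joins them. A {\em configuration of size $t\ge1$} consists of such $U,G,G'$ with $|U|\le14d^3t$, and a family $\calR\subseteq\calC$ of $t$ pairwise separated sets.

A configuration can be described by listing the players of $U$, their neighbors in both graphs, and the members of $\calR$, with repetitions as padding. Hence there are at most $n^{44d^4t}$ configurations of size $t$.

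A coloring $c$ {\em isolates} $T\in\calC$ if $|c(T)|=r$ and $c(T')\ne c(T)$ for all other $T'\in\calC$. We claim that, for a fixed configuration of size $t$, a uniformly random coloring isolates no member of $\calR$ with probability at most $2^{-t}$.

Suppose that no member is isolated. For each $T\in\calR$ with $|c(T)|=r$, choose a witness $T'\in\calC\setminus\{T\}$ with $c(T')=c(T)$. Being a clique, $T'$ meets at most one member of $\calR$. If it meets a member other than $T$, draw an arc from $T$ to that member. All out-degrees are at most one, so the underlying graph is $3$-colorable and has an independent set $\calI$ with $|\calI|\ge t/3$. For every $T\in\calI$, one of the following holds:
\begin{itemize}
\item[(i)] some player of $T$ has the same color as another player who is in $T$ or adjacent to $T$;
\item[(ii)] $|c(T)|=r$, and $c(T)=c(T')$ for some $T'\in\calC$ that is disjoint from all members of $\calI$.
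\end{itemize}
Indeed, (i) holds if $|c(T)|<r$ or if the witness meets $T$, and (ii) holds otherwise.

Now fix a subfamily $\calI\subseteq\calR$ and the colors of all players outside its members. For $T\in\calI$, the event that (i) or (ii) holds depends only on the colors of $T$, so these events are independent. The probability of (i) is at most $r^2(2d+1)/M\le12d^3/M\le1/128$. The probability of (ii) is at most $s\cdot r!/M^r\le s/\binom Mr\le1/128$. Summing over all $\calI$ with $|\calI|\ge t/3$, we obtain the bound $2^t\cdot64^{-t/3}=2^{-t}$, as claimed.

Since $\sum_{t\ge1}n^{44d^4t}2^{-Lt}<1$, there are $L$ colorings such that, in every configuration, some member of $\calR$ is isolated by one of them. We fix such colorings. They depend only on $n$, $d$ and $r$.

\smallskip
{\em The answers determine the dividends.}
Let $w$ and $w'$ be $r$-bounded games, with graphs $G$ and $G'$, and let $z=w-w'$. Suppose that the family $\calF$ of $r$-sets with $m_T(z)\ne0$ is not empty. Let $U$ be the union of its members, and restrict both graphs to $U$. Then $\calF\subseteq\calC$.

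Take a maximal family $\calR\subseteq\calF$ of pairwise separated sets, and let $t=|\calR|$. By maximality, every player of $U$ is within distance two of a member of $\calR$ in $G\cup G'$. Thus $|U|\le tr(1+2d+4d^2)\le14d^3t$, and we have a configuration.

One of our colorings $c$ isolates some $T\in\calR$. The game $z$ has no non-zero dividends on sets larger than $r$, so for $R=c(T)$ the right-hand side of~\eqref{eq:hash} equals $m_T(z)\ne0$. Hence $w$ and $w'$ differ on a queried coalition.

It follows that all $r$-bounded games consistent with the answers have the same dividends on $r$-sets. One such game can be found by trying all graphs and solving a linear system for each.
\end{proof}

\begin{theorem}\label{thm:upper}
There is a deterministic algorithm that, without being given the dependency graph, computes the exact Shapley and Banzhaf values of all players in a game of dependency degree at most $d$ with $O(1.89^d\,n\log n)+2^{O(d\log d)}$ queries.
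\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:small} to $v$ and to $v^*$. Then compute the dividends of the coalitions of size $r$ for $r=d+1,d,\dots,2a+3$, in this order. When we reach $r$, the dividends of larger coalitions are known. The game
\[
w(S)=v(S)-\sum_{T\subseteq S,\ |T|>r}m_T
\]
is $r$-bounded, and a query to $w$ costs one query to $v$, so Lemma~\ref{lem:large} applies. Since $r-1\ge2a+2\ge2d/3$, inequality~\eqref{eq:gamma} gives $\binom d{r-1}\le\gamma^d$.

By Lemma~\ref{lem:interp}, we now know both values. The number of queries is $O(d^5\gamma^dn\log n)+2^{O(d\log d)}\log n$. The stated bound follows because $\gamma<1.89$ and $y\log n\le y^2+\log^2n$ for all $y$.
\end{proof}

\section{The Role of the Dependency Graph}
The algorithm of Theorem~\ref{thm:upper} does not construct the whole dependency graph. A dimension argument shows that, in general, it cannot afford to.

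\begin{theorem}\label{thm:graph}
A deterministic algorithm that constructs the dependency graph of every monotone game of dependency degree at most $d$ makes at least $\lfloor n/(d+1)\rfloor(2^{d+1}-d-2)$ queries in the worst case.
\end{theorem}
\begin{proof}
Fix $\lfloor n/(d+1)\rfloor$ disjoint groups of $d+1$ players. Consider the games whose non-zero dividends all belong to coalitions of size at least two that lie within a group. They form a space whose dimension is the stated bound. If the algorithm makes fewer queries on $v_0(S)=|S|$, some non-zero game $g$ in this space vanishes on all of them. For small $\varepsilon>0$, the algorithm cannot tell $v_0$ from the monotone game $v_0+\varepsilon g$. Only the second of these has an edge in its dependency graph.
\end{proof}

With randomization, the graph can be found much faster, because one test can examine many pairs of players.

\begin{lemma}\label{lem:learn}
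There is a randomized algorithm that makes $O(d^3n\log n)+2^{O(d)}$ queries and outputs a subgraph of $G_v$, which equals $G_v$ with probability at least $1-1/n$.
\end{lemma}
\begin{proof}
For a coalition $S$ and disjoint sets $A,B$, let
\[
\delta(S;A,B)=v(S\sd A\sd B)-v(S\sd A)-v(S\sd B)+v(S).
\]
If $A$ is the disjoint union of $A_1$ and $A_2$, then $\delta(S;A,B)=\delta(S;A_1,B)+\delta(S\sd A_1;A_2,B)$, and the same holds for $B$. Thus, whenever $\delta(S;A,B)\ne0$, repeated halving finds an edge of $G_v$ between $A$ and $B$ with $O(\log n)$ queries.

We maintain a subgraph $\Gamma$ of $G_v$, initially without edges. A {\em test at $S$} works as follows. Independently, each player is marked red with probability $\theta=1/(8d)$, is marked blue with probability $\theta$, and otherwise stays unmarked. Let $A$ be the set of red players, and let $B$ be the set of blue players with no red neighbor in $\Gamma$. The test {\em succeeds} if $\delta(S;A,B)\ne0$. A successful test yields an edge that is not yet in $\Gamma$.

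Say that $S$ {\em exposes} the edge $\{i,j\}$ if $\delta(S;\{i\},\{j\})\ne0$. Suppose that $S$ exposes an edge $\{i,j\}$ outside $\Gamma$. With probability at least $1/2$, all players of $(D(i)\cup D(j))\setminus\{i,j\}$ are unmarked. Fix any such marking of $N\setminus\{i,j\}$, and let $A,B$ be the sets obtained when $i$ and $j$ are unmarked. Marking $i$ red only adds $i$ to $A$, and marking $j$ blue only adds $j$ to $B$. The alternating sum of the four resulting values of $\delta$ equals
\[
\delta(S\sd A\sd B;\{i\},\{j\})=\delta(S;\{i\},\{j\})\ne0 .
\]
So one of the four markings makes the test succeed. The test therefore succeeds with probability at least $\theta^2/2=1/(128d^2)$.

The algorithm draws $\lceil2^{d+1}\ln n\rceil$ uniformly random coalitions. At each of them it runs rounds of $\lceil512d^2\ln n\rceil$ tests. After a round with a success, it adds one edge to $\Gamma$ and runs another round. After a round without a success, it moves to the next coalition. There are $O(dn+2^d\log n)$ rounds, and each costs $O(d^2\log n)$ queries. This gives the stated bound.

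Whether $S$ exposes $\{i,j\}$ is determined by $S\cap(D(i)\setminus\{j\})$, so each edge is exposed by at least a $2^{1-d}$ fraction of all coalitions. Hence the probability that some edge is never exposed is at most $n^{-2}/2$. Next, consider the drawn coalitions that are the first to expose some edge. At most $n^2$ rounds are run at these coalitions. A round that starts with an exposed edge outside $\Gamma$ has no success with probability at most $n^{-4}$. The total probability of error is thus at most $\frac32n^{-2}\le1/n$.
\end{proof}

Once the graph is known, the players can share their queries.

\begin{lemma}\label{lem:given}
Given the dependency graph, one can compute $\psi$ deterministically with $3n+2^{O(d)}$ queries.
\end{lemma}
\begin{proof}
By~\eqref{eq:owen}, $\psi_i(v)$ is a convex combination of the numbers $v(i|A)$, $A\subseteq D(i)$. The weights are multiples of $1/t$, where $t=2^d$ for the Banzhaf value and $t=\mathrm{lcm}(1,\dots,d+1)$ for the Shapley value. By Chebyshev's estimate, $t=2^{O(d)}$ in the second case too. We can therefore write
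\[
t\,\psi_i(v)=\sum_{k\in[t]}\bigl(v(A_{i,k}\cup\{i\})-v(A_{i,k})\bigr)
\]
with known sets $A_{i,k}\subseteq D(i)$. Let $r=\lceil\log_2t\rceil+1$.

Greedily partition the players into at most $(d+1)^3$ classes, so that players in the same class are at distance at least four. Consider a class $I$. The sets $D(i)\cup\{i\}$, $i\in I$, are disjoint and have no edges between them. Since only cliques have non-zero dividends, $v(\bigcup_{i\in I}S_i)=\sum_{i\in I}v(S_i)$ whenever $S_i\subseteq D(i)\cup\{i\}$ for all $i\in I$.

Let $M\ge3r$ be the least integer with $\binom Mr\ge|I|$, and assign distinct $r$-sets $R_i\subseteq[M]$ to the players of $I$. Define a map $\sigma_i$ on the subsets of $R_i$. It sends $t$ subsets of even size to the coalitions $A_{i,k}\cup\{i\}$, sends $t$ subsets of odd size to the coalitions $A_{i,k}$, and sends all others to $\emptyset$. For every $X\subseteq[M]$ with $|X|\le r$, query $S(X)=\bigcup_{i\in I}\sigma_i(X\cap R_i)$. Then, for $i\in I$,
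\[
\sum_{X\subseteq R_i}(-1)^{|X|}v(S(X))=\sum_{j\in I}\sum_{X\subseteq R_i}(-1)^{|X|}v(\sigma_j(X\cap R_j))=t\,\psi_i(v).
\]
Indeed, for $j\ne i$, toggling an element of $R_i\setminus R_j$ makes the terms of the inner sum cancel in pairs.

By~\eqref{eq:binom}, the class $I$ costs at most $3|I|+2\cdot8^r$ queries. Summing over the classes completes the proof.
\end{proof}

Running the algorithm of Lemma~\ref{lem:given} on the graph produced by Lemma~\ref{lem:learn}, we obtain the following counterpart of Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:random}
There is a randomized algorithm that, without being given the dependency graph, makes $O(d^3n\log n)+2^{O(d)}$ queries to a game of dependency degree at most $d$ and, with probability at least $1-1/n$, outputs the exact Shapley and Banzhaf values of all players.
\end{theorem}

In particular, let $d=\lfloor c\log_2n\rfloor$ for a sufficiently small constant $c>0$. Then randomized algorithms need only $O(n\log^4n)$ queries, while deterministic algorithms need $n^{1+\Omega(1)}$.

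\section{Conclusions}
We have examined how far the $O(2^d)$ queries per player used by Igarashi, Izsak, and Elkind can be reduced when the dependency graph is not given. For deterministic exact algorithms, the cost per player remains exponential in $d$. Up to a factor $\log n$, and for $n$ large enough in terms of $d$, its base lies between $1.168$ and $1.89$. Randomized algorithms need to pay the exponential cost only once.

Our bounds do not determine the best base, and this is the main question left open. It would also be useful to match the query bound of Theorem~\ref{thm:upper} by an algorithm that runs in FPT time, since ours relies on exhaustive search. Finally, our lower bound concerns exact values in real-valued games; it makes no claim about approximation or about simple games.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Bshouty, N. H., and Mazzawi, H. 2010. Optimal query complexity for reconstructing hypergraphs. In {\em STACS}. arXiv:1001.0405.
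\item Damaschke, P. 2000. Adaptive versus nonadaptive attribute-efficient learning. {\em Machine Learning} 41.
\item Feige, U., and Izsak, R. 2013. Welfare maximization and the supermodular degree. In {\em ITCS}.
\item Hu, L., and Wang, K. 2023. Computing SHAP efficiently using model structure information. arXiv:2309.02417.
\item Igarashi, A.; Izsak, R.; and Elkind, E. 2018. Cooperative games with bounded dependency degree. In {\em AAAI}. arXiv:1711.07310.
\item Ishai, Y.; Kushilevitz, E.; Ostrovsky, R.; and Sahai, A. 2004. Batch codes and their applications. In {\em STOC}.
\item Kang, J. S.; Erginbas, Y. E.; Butler, L.; Pedarsani, R.; and Ramchandran, K. 2024. Learning to understand: Identifying interactions via the M\"obius transform. arXiv:2402.02631.
\item Owen, G. 1972. Multilinear extensions of games. {\em Management Science} 18.
\item Owen, G. 1975. Multilinear extensions and the Banzhaf value. {\em Naval Research Logistics Quarterly} 22.
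\item Uhlig, D. 1974. On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements. {\em Mathematical Notes} 15.
\item Uribarri, G., and Matakos, A. 2026. The price of exact Shapley values: Lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325.
\end{list}

\end{document}
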